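# Sharp Worst-case Error Bounds for Lyapunov-type Equations and Inequalities with Right-hand Side in a Symmetric Cone

Claude

*Autonomous unpublished manuscript*

**Abstract—** Luo, Tao and Xiu showed that trace minimization finds the lowest-rank solution of a feasible Lyapunov or Stein-type equation over a symmetric cone $K$ when the right-hand side lies in $K$. These programs need not be strictly feasible, and the error-bound exponents given by the general theory can be exponentially small in the rank $r$ of $K$. We ask how far an approximate solution can really be from an exact one.

Let $L$ be any Z-transformation, let $b\in K$, and assume feasibility. For $r\ge3$ we prove that the sets $\{x\in K: Lx=b\}$ and $\{x\in K: Lx\succeq b\}$ satisfy Hölder error bounds on bounded sets with exponents $1/(4r-8)$ and $1/(4r-6)$. In every simple algebra of rank $r$, there are Stein-type transformations for which these exponents cannot be increased. Under the same assumptions, a point whose residual and excess trace are at most $\epsilon$ lies within $O(\sqrt\epsilon)$ of the lowest-rank solution as $\epsilon\to0$, whatever the rank.

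**Index Terms—** Lyapunov Equation, Z-transformation, Lowest-rank Solution, Symmetric Cone, Error Bound

## I. INTRODUCTION

Lyapunov equations and inequalities with a semidefinite unknown are basic tools of control theory, and they give a rare class of tractable rank minimization problems. Mesbahi and Papavassilopoulos [9] showed that trace minimization finds a lowest-rank solution of $X-\sum_iM_iXM_i^\top\succeq B$, $X\succeq0$, when $B\succeq0$. Luo, Tao and Xiu [8] treated Lyapunov and Stein-type equations over a symmetric cone. They proved that the feasible set has a least element, which is its unique element of lowest rank.

Let $\mathcal J$ be a Euclidean Jordan algebra of rank $r$ with symmetric cone $K$. A linear map $L$ on $\mathcal J$ is a *Z-transformation* [6] if
$$x,y\in K,\ \langle x,y\rangle=0\quad\Longrightarrow\quad\langle Lx,y\rangle\le0 .$$
This class contains the Lyapunov transformations $L_a$, the Stein-type transformations $\alpha I-\Phi$ with $\alpha>0$ and $\Phi(K)\subseteq K$, the maps $X\mapsto AX+XA^\top$ with arbitrary $A$, and their sums. For $b\in K$ we consider
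$$\mathcal F:=\{x\in K: Lx=b\},\qquad \hat{\mathcal F}:=\{x\in K: Lx\succeq b\}.$$

A numerical method generally returns a point outside these sets, with a small residual
$$\rho(x):=\operatorname{dist}(x,K)+\|Lx-b\|\quad\text{or}\quad \hat\rho(x):=\operatorname{dist}(x,K)+\operatorname{dist}(Lx-b,K).$$
*How far can such a point be from an exact solution, and from the lowest-rank one?* We call $\gamma>0$ an *exponent* of $\mathcal F$ if for every $R$ there is a $C$ with
$$\operatorname{dist}(x,\mathcal F)\le C\rho(x)^\gamma\qquad\text{whenever }\|x\|\le R .$$
Exponents of $\hat{\mathcal F}$ are defined in the same way with $\hat\rho$.

The closest earlier results concern general conic systems. Sturm [15] obtained the exponent $2^{-\sigma}$ for semidefinite systems, where the singularity degree $\sigma$ is the least number of facial reduction steps. He also showed that $2^{-(r-1)}$ cannot be improved in general. Lourenço [7] extended the bound to symmetric cones. The gap between residual and distance is studied further in [14], [10], [11]. These bounds remain exponentially small on our class, since its singularity degree can grow linearly with $r$ (Remark 3.8).

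We show that, for feasible systems with $b\in K$ and $r\ge2$, the worst-case exponents are exactly
$$\gamma_r:=\frac1{\max\{2,\,4r-8\}}\ \text{ for }\mathcal F,\qquad \hat\gamma_r:=\frac1{\max\{3,\,4r-6\}}\ \text{ for }\hat{\mathcal F}.$$
Thus the loss of accurate digits is asymptotically a factor linear in $r$, rather than exponential. We also show that the optimal solution of the trace relaxation has exponent $1/2$ for every $r$.

The proofs do not use facial reduction. We sort the faces of $K$ by the growth of their orbits under a resolvent of $L$. An approximate solution has an orbit that stays bounded for a long time, so its components on the growing faces must be small.

Section II develops the growth estimates. Section III treats the feasible sets and Section IV the lowest-rank solution. Section V contains concluding remarks.

## II. PRELIMINARIES

We write $f\lesssim g$ for $f\le Cg$. The constant $C$ may change from line to line, and depends only on $\mathcal J$, $L$, $b$ and the radius $R$. We write $f\asymp g$ if also $g\lesssim f$.

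### A. Euclidean Jordan Algebras

We follow the notation of [8] and refer to [4] for background. The algebra need not be simple. Its unit is $e$, and $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, so that $\|z\|\le\operatorname{tr}z$ on $K$. We count $0$ as an idempotent.

Every quadratic representation $P_a$ maps $K$ into $K$. For an idempotent $c$, the map $P_c$ is the orthogonal projection onto the Peirce subalgebra $\mathcal J(c,1)$, whose symmetric cone is $K(c,1)$. Likewise $P_{e-c}$ projects onto $\mathcal J(c,0)$, with cone $K(c,0)$. Every face of $K$ equals $K(c,1)$ for a unique idempotent $c$ [5], and the idempotents of nested faces differ by an idempotent. When $c$ is understood, we write
$$z':=P_cz,\qquad z'':=P_{e-c}z .$$

We also use the Perron–Frobenius theorem [1, Ch. 1]: a linear map preserving a proper cone has an eigenvector in that cone for its spectral radius.

**Lemma 2.1:** For an idempotent $c$, $z\in K$ and $\delta>0$,
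$$(1-\delta)z'-\delta^{-1}z''\preceq z\preceq(1+\delta)z'+(1+\delta^{-1})z'',\tag{2.1}$$
$$\|z-z'\|\lesssim(\operatorname{tr}z\cdot\operatorname{tr}z'')^{1/2}.\tag{2.2}$$

*Proof:* Put $z^\circ:=z-z'-z''$. We have $P_{\alpha c+\beta(e-c)}z=\alpha^2z'+\alpha\beta z^\circ+\beta^2z''\in K$ for all real $\alpha,\beta$. Hence
$$\pm z^\circ\preceq\delta z'+\delta^{-1}z''.\tag{2.3}$$
This gives (2.1), and optimizing over $\delta$ gives (2.2). ■

### B. The Least Solution

From now on, $L$ is a Z-transformation, $b\in K$ and $\hat{\mathcal F}\ne\emptyset$. Schneider and Vidyasagar [13] proved that the Z-property is equivalent to $\exp(-tL)K\subseteq K$ for all $t\ge0$.

Multiplying $L$ and $b$ by a positive number changes the residuals by bounded factors only. We may therefore assume that $\|L\|<1$, and that $|1+\lambda|\ne1$ for every nonzero eigenvalue $\lambda$ of $L$. Indeed, each such eigenvalue excludes at most one multiplier. Define
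$$S:=(I+L)^{-1}=\int_0^\infty\exp(-t)\exp(-tL)\,dt .$$
Then $S$ is invertible, $S(K)\subseteq K$ and $I-S=SL$. The only possible eigenvalue of $S$ on the unit circle is $1$.

The next lemma extends the least-element results of [8] by the classical Neumann series argument.

**Lemma 2.2:** The series $x^*:=\sum_{j\ge1}S^jb$ converges. Its sum lies in $\mathcal F$, is the least element of $\hat{\mathcal F}$, and is the unique lowest-rank element of $\mathcal F$.

*Proof:* If $x\in\hat{\mathcal F}$, then $x\succeq Sx+Sb$, and so $x\succeq\sum_{j=1}^nS^jb$ for all $n$. Thus the series converges, $x\succeq x^*$ and $S^jx^*\to0$. From $(I-S)x^*=Sb$ we get $Lx^*=b$.

Rank is monotone on $K$, so $x^*$ has lowest rank. If $y\in\mathcal F$ has the same rank, then $y$ and $x^*$ generate the same face. Hence $S^jy\to0$, and $y-x^*=S^j(y-x^*)\to0$. ■

### C. Properties of Growth Levels

Sorting faces by orbit growth goes back to Rothblum [12] for the orthant and to Tam and Schneider [16] for general cones. We need quantitative statements specific to symmetric cones. Put
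$$K_{-1}:=\{z\in K:S^jz\to0\},\qquad K_k:=\{z\in K:\|S^jz\|=O(j^k)\}\quad(k\ge0).$$
These sets form an increasing chain of $S$-invariant faces. Write $K_k=K(c_k,1)$ and $V_k:=\mathcal J(c_k,1)$. Each $V_k$ is also invariant under $S^{-1}$ and $L$. Let $d\ge-1$ be the least index from which the chain is constant.

**Definition 2.3:** Put
$$f_{-1}:=c_{-1},\qquad f_k:=c_k-c_{k-1}\ \ (0\le k\le d),\qquad f_{d+2}:=e-c_d,$$
and $f_k:=0$ for all other $k$. We call $k$ a *level* if $f_k\ne0$, and we write $s_k(z):=\langle f_k,z\rangle$.

The $f_k$ are orthogonal idempotents with sum $e$, so there are at most $r$ levels. The idempotent $e-c_d$ accounts for exponential growth. It receives the index $d+2$ because it obeys the estimate for that index in Lemma 3.3.

**Lemma 2.4:** Let $K(c,1)$ be $S$-invariant, and let $\bar S$ be the restriction of $P_{e-c}S$ to $\mathcal J(c,0)$.

(i) We have $(Sz)''=\bar Sz''$ for all $z\in\mathcal J$.

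(ii) Suppose that $\|S^jc\|=O(j^k)$ with $k\ge0$. If $z\in K(c,0)$ and $\bar Sz\preceq z$, then $z\in K_{k+2}$.

*Proof:* (i) For $z\in K$, apply $P_{e-c}S$ to (2.3). The term containing $z'$ vanishes, and letting $\delta\to\infty$ gives $P_{e-c}Sz^\circ=0$. The identity extends to $\mathcal J$ by linearity.

(ii) Put $z_j:=S^jz$. By (i), $z_j''\preceq z$. Fix $n\ge1$ and apply $P_cS$ to the upper bound in (2.1) with $\delta=1/n$:
$$z_{j+1}'\preceq(1+1/n)Sz_j'+Cn\,c .$$
Since $z_0'=0$, we obtain $z_n'\preceq3Cn\sum_{j<n}S^jc$, which has norm $O(n^{k+2})$. ■

**Lemma 2.5:**

(i) For $c=c_d$ and $z\in K(c,0)$, we have $\operatorname{tr}z\lesssim\lambda_{\max}(\bar Sz-z)$.

(ii) If $d\ge0$, then $0$ is a level, and consecutive nonnegative levels differ by at most $2$.

*Proof:* (i) If $\bar Sz\preceq z$, then $z$ has polynomial growth by Lemma 2.4. Hence $z\in K_d\cap K(c,0)=\{0\}$. The claim follows by compactness and homogeneity.

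(ii) The spectral radius of $S$ on $V_d$ is $1$. A corresponding eigenvector in $K_d$ lies in $K_0\setminus K_{-1}$, so $0$ is a level.

Let $0\le k<d$, and work in the algebra $V_d$ with $c=c_k$. By Lemma 2.4(i), the powers of $\bar S$ grow at most polynomially. Hence $\bar S$ has an eigenvector $z\in K(c_d-c_k,1)$ with eigenvalue at most $1$. By Lemma 2.4(ii), $z\in K_{k+2}\setminus K_k$, so $k+1$ or $k+2$ is a level. Finally, $d$ is a level, and the only possible level above it is $d+2$. ■

**Lemma 2.6:** Put $Q_n(z):=\sum_{j=0}^{n-1}\operatorname{tr}S^jz$. For $z\in K_d$ and $n\ge1$,
$$n^{k+1}s_k(z)\lesssim Q_n(z)\qquad(0\le k\le d).$$

*Proof:* We show by induction on $k$ that the estimates with indices $0,\dots,k$ hold on $K_k$.

On $V_k$, the Jordan form shows that $\operatorname{tr}S^jz$ is a polynomial in $j$ of degree at most $k$ plus an exponentially decaying term. Hence $Q_n(z)$ is a polynomial in $n$ of degree at most $k+1$ plus $O(\|z\|)$. Let $q(z)$ be the coefficient of $n^{k+1}$.

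The linear functional $q$ is nonnegative on $K_k$, and its zero set there is $K_{k-1}$. By self-duality it is represented by an element of the relative interior of $K(f_k,1)$. Therefore
$$s_k(z)\lesssim q(z)\qquad(z\in K_k).\tag{2.4}$$

Let $z\in K_k$, $n>k$ and $h:=\lfloor n/(k+1)\rfloor$. The numbers $\|z\|$ and $Q_0(z),Q_h(z),\dots,Q_{(k+1)h}(z)$ all lie in $[0,Q_n(z)]$. Taking the $(k+1)$-st difference with step $h$ gives $h^{k+1}q(z)\lesssim Q_n(z)$. By (2.4), $n^{k+1}s_k(z)\lesssim Q_n(z)$. For $n\le k$ this follows from $Q_n(z)\ge\operatorname{tr}z$.

If $k\ge1$, take $c=c_{k-1}$. Then $z''\in K_k$ has trace $s_k(z)$, and (2.1) gives $z'\preceq2z+4z''$. Thus
$$Q_n(z')\lesssim Q_n(z)+n^{k+1}s_k(z)\lesssim Q_n(z).$$
Since $z'\in K_{k-1}$ and $s_i(z')=s_i(z)$ for $i<k$, the induction hypothesis gives the remaining estimates. ■

## III. THE FEASIBLE SETS

The main result of this section is the following.

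**Theorem 3.1:** Let $\mathcal J$ have rank $r\ge2$.

(i) If $L$ is a Z-transformation, $b\in K$ and $\hat{\mathcal F}\ne\emptyset$, then $\gamma_r$ is an exponent of $\mathcal F$ and $\hat\gamma_r$ is an exponent of $\hat{\mathcal F}$.

(ii) If $\mathcal J$ is simple, then neither number can be increased, even for Stein-type transformations.

### A. Proof of the Error Bounds

We first show that a point near $K_0$ can be corrected at linear cost.

**Lemma 3.2:** For $x\in K$ and $w\in K_{-1}$, there is $y\in K$ with $Ly=b+w$ and
$$\|x-y\|\lesssim\|x-P_{c_0}x\|+\|Lx-b-w\| .$$

*Proof:* On $V_0$ the powers $S^j$ are bounded, so they converge to a projection $\Pi$. We have $\Pi(K_0)\subseteq K_0$ and $L\Pi=0$, and $L$ is injective on $\ker\Pi$. By Lemma 2.2, $b\in K_{-1}$. Put
$$a:=P_{c_0}x,\qquad y:=\Pi a+\sum_{j\ge1}S^j(b+w).$$
Then $y\in K$, $Ly=b+w$ and $a-y\in\ker\Pi$. Hence $\|a-y\|\lesssim\|La-b-w\|$, and the claim follows. ■

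Define
$$(D,\hat D):=\begin{cases}(\max\{d,1\},\ \max\{d+1,1\})&\text{if }c_d=e,\\ (d+2,\ d+2)&\text{if }c_d\ne e.\end{cases}$$

To prove an error bound, we may replace $x$ by its projection onto $K$, and we may assume that the residual is small. We therefore consider
$$x,u\in K,\qquad\|x\|\le R,\qquad\|Lx-b-u\|\le\epsilon,\qquad0<\epsilon<1 .$$
For the equation, take $u=0$ and $\Delta:=D$. For the inequality, take $u$ to be the projection of $Lx-b$ onto $K$, and $\Delta:=\hat D$. Put $v:=Su$ and $N:=\lceil\epsilon^{-1/\Delta}\rceil\ge2$. Then $\|v\|\lesssim1$ and
$$Sx+Sb+v\preceq x+C\epsilon e.\tag{3.1}$$

**Lemma 3.3:** We have $s_k(x)\lesssim N^{-k}$ for $k\ge1$, and $s_k(v)\lesssim N^{-1}$ for $k\ge0$.

*Proof:* Take $c=c_d$. We claim that
$$Q_N(x')\lesssim N,\qquad Q_N(v')\lesssim1.\tag{3.2}$$
By Lemma 2.6, this gives the assertion for all $k\le d$.

*Case 1: $c=e$.* Apply $S^j$ to (3.1), sum over $j<n$ and take traces:
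$$\operatorname{tr}S^nx+Q_n(v)\lesssim1+\epsilon n^{d+1}.$$
For the inequality, the right side is bounded for $n\le N$, which proves (3.2).

For the equation we have $v=0$, and (3.2) is trivial if $d\le0$. If $d\ge1$, use $\|L(x-x^*)\|\le\epsilon$ to write $x=x^*+h+g$ with $Lh=0$ and $\|g\|\lesssim\epsilon$. Since $Sh=h$, we get $\|S^nx\|\lesssim1+\epsilon n^d$, and (3.2) follows.

*Case 2: $c\ne e$.* Applying $P_{e-c}$ to (3.1) gives $\bar Sx''+v''\preceq x''+C\epsilon e$. By Lemma 2.5(i),
$$\operatorname{tr}x''\lesssim\epsilon,\qquad\text{and then}\qquad\operatorname{tr}v''\lesssim\epsilon.\tag{3.3}$$
Since $\epsilon\asymp N^{-(d+2)}$, this is the assertion for $k=d+2$.

Next insert the lower bound in (2.1), with $\delta=1/N$, into the term $Sx$ of (3.1). Applying $P_c$ gives
$$(1-1/N)Sx'+v'\preceq x'+C\epsilon N\,c .$$
Apply $(1-1/N)^jS^j$ and sum over $j<n$. For $n\le N$ we have $(1-1/N)^n\ge1/4$, and so
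$$\operatorname{tr}S^nx'+Q_n(v')\lesssim1+\epsilon N^{d+2}\lesssim1 .$$
This proves (3.2). ■

**Proposition 3.4:** With $\Delta=D$ for $\mathcal F$ and $\Delta=\hat D$ for $\hat{\mathcal F}$, the following numbers are exponents:

(a) $1/(2\Delta)$, in all cases;

(b) $1/\Delta$, if neither $-1$ nor $1$ is a level;

(c) $\min\{1/2,\ 3/(4\Delta)\}$, if $d\ge1$ and neither $-1$ nor $2$ is a level.

*Proof:* Apply Lemma 3.2 with $w=P_{c_{-1}}u$. Since $V_{-1}$ is invariant under $S^{-1}$, we have $\|u-w\|\lesssim\operatorname{dist}(v,V_{-1})$. By (2.2), the distance from $x$ to the feasible set is at most a constant times
$$\Big(\sum_{k\ge1}s_k(x)\Big)^{1/2}+\operatorname{dist}(v,V_{-1})+\epsilon.\tag{3.4}$$

By Lemma 3.3 and (2.2), the first two terms are $O(N^{-1/2})$. This proves (a).

If $-1$ is not a level, the second term is at most $\operatorname{tr}v\lesssim N^{-1}$. If $1$ is not a level, the first term is $O(N^{-1})$. This proves (b).

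For (c), put $a:=P_{c_1}x$. All levels above $1$ are at least $3$, so $\|x-a\|\lesssim N^{-3/2}$. By (3.1),
$$Sa-a\preceq C(\epsilon+N^{-3/2})c_1.\tag{3.5}$$
On $V_1$, write $\operatorname{tr}S^jz=p_0(z)+jp_1(z)+o(1)$ with linear functionals $p_0,p_1$. Then $p_1S=p_1$ and $p_0S=p_0+p_1$. By (2.4), $s_1\lesssim p_1$ on $K_1$. Since $K_{-1}=\{0\}$, the functional $p_0$ is positive on $K_0\setminus\{0\}$.

By compactness, $\varphi:=p_0+mp_1$ is positive on $K_1\setminus\{0\}$ for some fixed large $m$. Applying $\varphi$ to (3.5) yields
$$s_1(x)=s_1(a)\lesssim p_1(a)=\varphi(Sa-a)\lesssim\epsilon+N^{-3/2}.$$
Hence (3.4) is $O(\epsilon^{1/2}+N^{-3/4})$. ■

*Proof of Theorem 3.1(i):* If $d=-1$, then $D=\hat D=1$, and (a) gives the exponent $1/2$. Assume $d\ge0$, and let $\ell$ be the highest level. Then $D=\max\{\ell,1\}$ and $\hat D\le\ell+1$.

By Lemma 2.5(ii), $\ell\le2r-2$. Moreover, $\ell\ge2r-3$ requires $r$ nonnegative levels, and then $-1$ is not a level.

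*Case 1: $\ell\le2r-4$.* Here $2D\le\max\{2,4r-8\}$ and $2\hat D\le4r-6$, so (a) suffices.

*Case 2: $\ell\ge2r-3$ and $1$ is not a level.* Here $D\le2r-2\le1/\gamma_r$ and $\hat D\le2r-1\le1/\hat\gamma_r$, so (b) suffices.

*Case 3: $\ell\ge2r-3$ and $1$ is a level.* The levels must be $0,1,3,\dots,2r-3$, and $d\ge1$. Thus (c) applies. It suffices because
$$\frac{4D}3=\frac{8r-12}3\le\frac1{\gamma_r},\qquad\frac{4\hat D}3\le\frac{8r-8}3\le\frac1{\hat\gamma_r}.\qquad■$$

### B. Sharpness

All three examples have the form $L(X)=X-\sum_iM_iXM_i^\top$ considered in [9]. We write $J$ for the shift with $Je_1=0$ and $Je_{k+1}=e_k$. The following observation identifies the exact solutions:
$$Y\succeq0,\quad Y\succeq(I+J)Y(I+J)^\top\quad\Longrightarrow\quad\operatorname{range}Y\subseteq\ker J.\tag{3.6}$$
Indeed, for $y\in\operatorname{range}Y$, the polynomial $j\mapsto(I+J)^jy$ is bounded on the positive integers, and hence constant. This holds for every nilpotent $J$.

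**Example 3.5 (equation, $r=2$):** Let $M=\operatorname{diag}(1/2,2)$, $L(X)=X-MXM^\top$ and $b=\frac34e_1e_1^\top$. Then $\mathcal F=\{e_1e_1^\top\}$. The matrix
$$X_t=\begin{pmatrix}1&t\\t&t^2\end{pmatrix},\qquad t>0,$$
has residual $3t^2$ and distance at least $t$ from $\mathcal F$. So no exponent exceeds $1/2=\gamma_2$.

**Example 3.6 (equation, $r\ge3$):** Put $n:=r-2$, and use the orthonormal basis $e_1,\dots,e_{n+1},w$. Let $J$ be the shift on the first $n+1$ vectors, with $Jw=0$, and put $p:=e_{n+1}$. Define
$$M_1=I+J,\qquad M_2=J-pp^\top,\qquad M_3=e_1w^\top .$$
Let $\Phi(X)=\sum_iM_iXM_i^\top$, $L=I-\Phi$ and $b=0$.

By (3.6), every $Y\in\mathcal F$ has range in $\operatorname{span}\{e_1,w\}$. For such $Y$ we have $\Phi(Y)-Y=Y_{ww}e_1e_1^\top$. Hence $Y_{ww}=0$, and so $Y_{1w}=0$.

Let $\mu\in\mathbb C$ satisfy $|1+2\mu|=1$, or equivalently $|1+\mu|^2+|\mu|^2=1$. Put $\xi(\mu):=\sum_{k=0}^n\mu^ke_{k+1}$. The matrices $M_1$ and $M_2$ multiply the first $n$ coordinates of $\xi$ by $1+\mu$ and $\mu$, and its $p$-coordinate by $1$ and $-1$. Also $M_3\xi=0$. Therefore
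$$\Phi(\xi\xi^*)=\xi\xi^*+|\mu|^{2n}pp^\top .$$

For small $t>0$, put
$$\mu_l:=\frac{\exp(2ilt)-1}2,\qquad W_t:=\operatorname{Re}\sum_{l=1}^{n+1}\xi(\mu_l)\xi(\mu_l)^*,\qquad\Lambda_t:=\operatorname{diag}(1,t,\dots,t^n,0).$$
As $t\to0$ we have $\mu_l/t\to il$, and the Vandermonde matrix of these limits is invertible. Hence $W_t\succeq2\kappa\Lambda_t^2$ for some $\kappa>0$ and all small $t$. Next put
$$H_t:=2t\,ww^\top+\sqrt t\,(e_1w^\top+we_1^\top)-t(e_1e_2^\top+e_2e_1^\top).$$
The identities
$$\Phi(ww^\top)=ww^\top+e_1e_1^\top,\qquad\Phi(e_1w^\top)=e_1w^\top,\qquad\Phi(e_1e_2^\top)=e_1e_2^\top+e_1e_1^\top$$
give $\Phi(H_t)=H_t$. Completing squares gives $H_t\succeq-2e_1e_1^\top-t^2e_2e_2^\top\succeq-2\Lambda_t^2$.

Thus $X_t:=W_t+\kappa H_t$ is bounded and positive semidefinite, and $\rho(X_t)\asymp t^{2n}$. Its $(1,w)$ entry is $\kappa\sqrt t$. So no exponent exceeds $1/(4n)=\gamma_r$.

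**Example 3.7 (inequality):** We use the parametric Lyapunov equation from low-gain feedback design [17]. Let $n\ge2$, $G:=I+J\in\mathbb R^{n\times n}$ and $\vartheta:=1-1/N$. Put
$$W:=\epsilon\sum_{j\ge1}\vartheta^j(G^{-j}e_n)(G^{-j}e_n)^\top,$$
where $\epsilon$ is chosen so that $W_{11}=1$. The first coordinate of $G^{-j}e_n$ has modulus $\asymp j^{n-1}$, and the others are $O(j^{n-1})$. Hence $\epsilon\asymp N^{-(2n-1)}$, and $W$ stays bounded as $N\to\infty$. Shifting the summation index gives
$$W-GWG^\top=W/N-\vartheta\epsilon\,e_ne_n^\top.\tag{3.7}$$

First take $L(X)=X-GXG^\top$ and $b=0$. By (3.6), $L$ vanishes on $\hat{\mathcal F}$, whereas $(LW)_{11}=1/N$. So $\operatorname{dist}(W,\hat{\mathcal F})\gtrsim1/N$, while $\hat\rho(W)\le\epsilon$. For $n=2$, no exponent exceeds $1/3=\hat\gamma_2$.

For $r\ge3$, put $n=r-1$ and add a basis vector $w$. Let $M=G\oplus0$, $L(X)=X-MXM^\top$ and $b=ww^\top$. With $g:=We_1$ we have $W\succeq gg^\top$. Therefore
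$$X:=W+N^{-1/2}(gw^\top+wg^\top)+2ww^\top\succeq0 .$$
By (3.7),
$$LX-b\succeq(N^{-1/2}g+w)(N^{-1/2}g+w)^\top-\epsilon I,$$
so $\hat\rho(X)\lesssim\epsilon$.

If $Y\in\hat{\mathcal F}$, then the leading $n\times n$ block of $LY-b\succeq0$ vanishes by (3.6). Hence its $(1,w)$ entry, which equals $Y_{1w}$, vanishes too. Since $X_{1w}=N^{-1/2}$, no exponent exceeds $1/(4n-2)=\hat\gamma_r$.

*Proof of Theorem 3.1(ii):* The examples settle $\mathcal J=\mathbb S^r$. By the classification theorem [4], every simple algebra of rank $r\ge2$ contains a subalgebra isomorphic to $\mathbb S^r$. By self-duality, the orthogonal projection $E$ onto it maps $K$ onto $\mathbb S^r_+$.

Replace the transformation $I-\Phi$ of each example by the Stein-type transformation $I-\Phi E$. The residuals of the constructed points do not increase. Their distances to the feasible set do not decrease, because $E$ maps exact solutions to exact solutions of the original example. ■

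**Remark 3.8:** Theorem 3.1 does not follow from a bound on the singularity degree. Consider the system $U=X-GXG^\top$, $(X,U)\in\mathbb S^n_+\times\mathbb S^n_+$, from Example 3.7. It is also a Stein-type equation, for the map $(X,U)\mapsto(X-GXG^\top-U,\,0)$.

A facial reduction step intersects the current face with $(Z,Y)^\perp$, where $(Z,Y)$ is nonnegative on that face and $Z=G^\top YG-Y$. With entries of index $0$ read as zero,
$$Z_{ij}=Y_{i-1,j}+Y_{i,j-1}+Y_{i-1,j-1}.$$
Suppose that the face contains the leading blocks $\mathbb S^m_+\times\mathbb S^m_+$. Then the leading $m\times m$ blocks of $Y$ and $Z$ are positive semidefinite. Within these blocks, if $i<m$ and the rows of $Y$ before the $i$-th vanish, then $Z_{ii}=0$, and so $Y_{ii}=Z_{i,i+1}=0$.

By induction, the next face contains $\mathbb S^{m-1}_+\times\mathbb S^{m-1}_+$. Since all feasible pairs have $U=0$, the singularity degree is at least $n$.

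**Remark 3.9:** The hypothesis $b\in K$ cannot be dropped. Sturm's system [15] (see also [3, §4.5]), normalized as
$$X\in\mathbb S^n_+,\qquad\operatorname{tr}X=1,\qquad X_{kk}=X_{1,k+1}\ \ (2\le k<n),\qquad X_{nn}=0,$$
has no exponent above $2^{1-n}$. By adding multiples of the trace constraint, write its equations as $\langle C_i,X\rangle=\beta_i$ with $C_i\succeq0$. On $\mathbb S^n\times\mathbb R^n$, which has rank $2n$, the map $L(X,y):=(0,-(\langle C_i,X\rangle)_i)$ is of Stein type. With $b=(0,-\beta)$ it reproduces Sturm's system.

## IV. THE LOWEST-RANK SOLUTION

We now show that the exponent no longer depends on $r$ once the trace is nearly minimal. Since $\hat\rho\le\rho$, the result covers both the equation and the inequality.

**Theorem 4.1:** Let $L$ be a Z-transformation, $b\in K$ and $\hat{\mathcal F}\ne\emptyset$. For every $R$ there is a $C$ such that all $x\in\mathcal J$ with $\|x\|\le R$ satisfy
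$$x\succeq x^*-C\hat\rho(x)^{1/2}e,\qquad\|x-x^*\|\le\operatorname{tr}x-\operatorname{tr}x^*+C\hat\rho(x)^{1/2}.$$
The exponent $1/2$ cannot be increased, even for Stein transformations on $\mathbb S^2$.

*Proof:* As before, we may assume that $x\in K$, $R\ge\|x^*\|$ and $\hat\rho(x)\le\epsilon$ with $\epsilon$ small. Take $c=c_d$. By (3.3) and (2.2), $\|x-x'\|\lesssim\sqrt\epsilon$; this is trivial if $c=e$. Hence (3.1) gives
$$Sx'+Sb\preceq x'+C\sqrt\epsilon\,c .$$
The series defining $x^*$ converges geometrically. Iterating $n$ times therefore gives, for some fixed $\tau<1$,
$$x'\succeq\sum_{j=1}^nS^jb-C\sqrt\epsilon\sum_{j<n}S^jc\succeq x^*-C(\tau^n+\sqrt\epsilon\,n^{d+1})e .$$
Choose $n\asymp\log(1/\epsilon)$ with $\tau^n\le\sqrt\epsilon$. Then the function
$$\psi(\epsilon):=\max\{\lambda_{\max}(x^*-x):x\in K,\ \|x\|\le R,\ \hat\rho(x)\le\epsilon\}$$
satisfies $0\le\psi(\epsilon)\lesssim\sqrt\epsilon\,\log^{d+1}(1/\epsilon)$.

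By the Tarski–Seidenberg theorem, $\psi$ is semialgebraic. A semialgebraic function either vanishes for all small $\epsilon>0$ or is asymptotic to $\kappa\epsilon^\alpha$ with $\kappa\ne0$ and $\alpha$ rational [2]. Our estimate forces $\alpha\ge1/2$, so $\psi(\epsilon)\lesssim\sqrt\epsilon$. This proves the first inequality.

The second follows by applying $\|z\|\le\operatorname{tr}z$ to $z=x-x^*+C\hat\rho(x)^{1/2}e\in K$.

For sharpness, the matrix $X_t$ of Example 3.5 has $\hat\rho(X_t)=3t^2$ and excess trace $t^2$. Both $\|X_t-x^*\|$ and $\lambda_{\max}(x^*-X_t)$ are of order $t$. ■

**Corollary 4.2:** Under the hypotheses of Theorem 4.1, let $\tilde b\in\mathcal J$ satisfy $\|\tilde b-b\|\le\epsilon\le1$. Let $\tilde x$ minimize the trace over $\{x\in K:\|Lx-\tilde b\|\le\epsilon\}$. Then $\|\tilde x-x^*\|\lesssim\sqrt\epsilon$. For all sufficiently small $\epsilon>0$, exactly $\operatorname{rank}(x^*)$ eigenvalues of $\tilde x$ exceed $\epsilon^{1/3}$.

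*Proof:* The point $x^*$ is feasible for this program. Hence $\|\tilde x\|\le\operatorname{tr}\tilde x\le\operatorname{tr}x^*$, and $\hat\rho(\tilde x)\le2\epsilon$. Theorem 4.1 gives the first claim. Since ordered eigenvalues are monotone with respect to $\preceq$, those of $\tilde x$ and $x^*$ differ by $O(\sqrt\epsilon)$. This gives the second claim. ■

## V. CONCLUDING REMARKS

We have studied feasible systems defined by a Z-transformation on a symmetric cone of rank $r$, with right-hand side in the cone. There are three conclusions: (1) for $r\ge3$, the equation and the inequality have error-bound exponents $1/(4r-8)$ and $1/(4r-6)$ on bounded sets; (2) these are the exact worst-case exponents in every simple algebra of that rank; (3) trace minimization recovers the lowest-rank solution with the sharp exponent $1/2$.

The constants depend on $L$, $b$ and the radius, and our compactness arguments do not quantify them. *Can they be bounded explicitly in terms of the size of rational input data?* Such a bound would turn Corollary 4.2 into an a priori stopping rule for finding the lowest rank.
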